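# LOSSLESS ELIGIBILITY SETS: WHEN SIMULATION CAN REPLACE THE LIKELIHOOD WITHOUT IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An eligibility set is a confidence region for the input parameter of a simulation model, built from output data and valid even when the parameter is not identifiable. We determine when it can be as small as if the output likelihood were known. We consider a correctly specified model on a compact box, with known positive input densities satisfying a moment condition, and an arbitrary measurable system logic that can be run on chosen inputs. Suppose the densities are quasi-analytic in the parameter and the total number of runs is any fixed fraction of the data size. We construct a set that is valid at every sample size and whose average volume, for each fixed logic, is $1+o(1)$ times the minimum attainable with the exact likelihood. No identifiability or rank condition is used. Both hypotheses are sharp: no sublinear budget suffices in general, and no budget at all suffices in a Denjoy–Carleman class that is not quasi-analytic.

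## 1 INTRODUCTION

A stochastic simulation model passes random inputs through a system logic to produce an output. Often only the output is observed in the real system, and the input parameters must be calibrated from it. The output likelihood is then unavailable, and different parameter values may produce the same output distribution.

Bai and Lam (2020) proposed to report an *eligibility set*, consisting of the parameter values whose simulated outputs pass a Kolmogorov–Smirnov test against the $N$ real observations. They proved asymptotic coverage when $\omega(N)$ runs are spent on each candidate value, and bounded the probability of retaining a candidate with a wrong output distribution. Coverage does not depend on identifiability, so the quality of the method lies in the size of the set. This leaves two questions. How much of that size is forced by the data, and how much is caused by simulating in place of evaluating a likelihood? How many runs does it take to remove the second part?

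Our goal is to answer both questions without assumptions on the system logic. We call a procedure *lossless* if its average set size is asymptotically that of the best valid set available to someone who knows the model exactly. We assume that the parameter ranges over a compact box, that the input densities are known, positive and satisfy a moment condition, and that the logic can be run on chosen inputs. Theorem 1 shows that lossless calibration is possible throughout a Denjoy–Carleman smoothness class of inputs if and only if the class is quasi-analytic and the total budget $n$ satisfies $\liminf n/N>0$. Thus, with gamma, lognormal or Weibull inputs and a finite horizon, $N/100$ runs for the entire parameter space are asymptotically as good as the exact likelihood. If one can only sample outputs at chosen parameter values, $O(N^{1+\epsilon})$ runs suffice in the quasi-analytic case. These statements are asymptotic for each fixed logic, and they count simulation runs, not arithmetic.

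The difficulty is that an arbitrary logic can make the output model singular. The Fisher information may change rank, and distant parameter values may be indistinguishable, so the usual efficiency theory does not apply. Our main tool, Theorem 4, shows that under quasi-analytic inputs one fixed finite histogram of the outputs is nevertheless sufficient up to any prescribed error, simultaneously for all parameter values and all sample sizes.

Several lines of work are related. Bai et al. (2021) extend eligibility sets to multivariate outputs, and Goeva et al. (2019) treat nonparametric inputs. Dufour (2006), Dalmasso et al. (2021) and Tomaselli et al. (2025) obtain simulation-based tests and confidence sets under few regularity conditions. These works establish validity, not minimal size. Full efficiency of simulation-based estimators is known for regular identifiable models (Nickl and Pötscher 2010; Kaji et al. 2023). Wieck-Sosa and Shalizi (2026) and Cârstea (2026) give conditions under which finitely many features or measurements determine a parameter, which is weaker than retaining the statistical information about it. To our knowledge, neither optimality without identifiability nor the conditions under which it is possible have been established before.

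We borrow several ideas. The link between expected volume and most powerful tests is due to Pratt (1961). Approximation of product experiments by multinomial ones goes back to Müller (1979), within the theory of Le Cam (1986). Watanabe (2009) uses resolution of singularities to factor a monomial out of a log-likelihood ratio at a fixed true distribution. We adapt this to pairs of parameters and a weak distance, using the quasi-analytic resolution theorem of Bierstone and Milman (2004). Reusing one sample through likelihood ratios is classical (Rubinstein and Shapiro 1993). So is the $o(n^{-1/2})$ error of stratified designs (Owen 1997), which Forneron (2019) applies to simulated moments.

Section 2 sets up the model, and Section 3 states the main theorem. Section 4 gives the procedure. Section 5 contains the proofs, Section 6 verifies the assumptions for standard input models, and Section 7 concludes.

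## 2 PROBLEM SETTING AND NOTATIONS

Let $\Theta=[0,1]^d$, and let $O\supset\Theta$ be a bounded open box. The random input $\xi$ of one run takes values in a standard Borel space and has density $q_\theta$ with respect to a $\sigma$-finite measure $\nu$. A *logic* is any Borel map $h$ from this space to $\mathbb R^m$, and $P^\theta$ is the law of $h(\xi)$. The data $X_1,\dots,X_N$ are i.i.d. from $P^{\theta_0}$ with $\theta_0\in\Theta$, and $P_N$ is their empirical distribution. We write $\mathbb P_\theta$ for probability when $\theta_0=\theta$.

A *weight sequence* $M$ has $M_0=1$ and nondecreasing ratios satisfying $1\le M_{i+1}/M_i\le C^{i+1}$ for some $C$. In particular $M_iM_j\le M_{i+j}$. It is *quasi-analytic* if
$$\sum_{i\ge0}\frac{M_i}{(i+1)M_{i+1}}=\infty .$$
The input family is *of class $M$* if $q_\theta(x)$ is positive and $C^\infty$ in $\theta\in O$, and there is $B$ such that, for all multi-indices $a$ and all $r\ge1$,
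$$\sup_{\theta\in O}\int\Big|\frac{\partial^aq_\theta}{q_\theta}\Big|^rq_\theta\,d\nu<\infty,\qquad \sup_{\theta\in O}\int|\partial^aq_\theta|\,d\nu\le B^{|a|+1}|a|!\,M_{|a|}.\tag{1}$$
The choice $M\equiv1$ corresponds to analytic dependence on $\theta$.

Fix nested finite Borel partitions $\Pi_0=\{\mathbb R^m\},\Pi_1,\Pi_2,\dots$ that generate the Borel $\sigma$-field. For finite signed measures define
$$\rho(P,P')^2=\sum_{k\ge1}4^{-k}\sum_{A\in\Pi_k}\big(P(A)-P'(A)\big)^2,$$
and let $\rho_k$ be the version with the outer sum stopped at level $k$. For probability measures, let $H(P,P')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance and TV the total variation distance. We use
$$\rho\le1,\qquad \rho\le 2H,\qquad \mathrm{TV}(\otimes_iP_i,\otimes_iP_i')^2\le\sum_iH(P_i,P_i')^2.\tag{2}$$
For a sample from any $P$, a variance computation and the bounded differences inequality give
$$\mathbb E\,N\rho(P_N,P)^2\le1,\qquad \mathbb P\big(\sqrt N\rho(P_N,P)\ge1+t\big)\le e^{-t^2}\quad(t\ge0).\tag{3}$$

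## 3 LOSSLESS ELIGIBILITY SET: BASIC CONCEPTS

Fix $\alpha\in(0,1)$. A possibly randomized set $\hat\Theta$ is *valid* if $\mathbb P_\theta(\theta\in\hat\Theta)\ge1-\alpha$ for all $\theta\in\Theta$. It is *asymptotically valid* if $\liminf_N\inf_\theta\mathbb P_\theta(\theta\in\hat\Theta)\ge1-\alpha$. For a probability measure $\pi$ on $\Theta$, its *size* is
$$S_\pi(\hat\Theta)=\iint\mathbb P_{\theta'}(\theta\in\hat\Theta)\,\pi(d\theta)\,\pi(d\theta').$$
When $\pi$ is uniform, this is the expected volume averaged over the true value. In general, it is the expected fraction of candidates that are declared eligible when the candidates and the truth are drawn from $\pi$.

Let $S^*_\pi$ be the infimum of $S_\pi$ over all valid sets, including those built with full knowledge of $h$. A *procedure with budget $n$* knows $(q_\theta)$, $\pi$, $\alpha$ and the data, but learns about $h$ only by evaluating it at no more than $n$ inputs, possibly chosen adaptively. It is *lossless* for $h$ if
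$$\limsup_{N\to\infty}\ \sup_\pi\ \frac{S_\pi(\hat\Theta)}{S^*_\pi}\le1 .$$
The supremum allows $\pi$ to concentrate near singular parameter values at any rate, so these values cannot be averaged away.

**Theorem 1** Let $M$ be a weight sequence and $n=n(N)\ge2$ a budget.

(i) Suppose that $M$ is quasi-analytic and $\liminf n/N>0$. For every input family of class $M$ and every logic, Algorithm 1 below is valid for every $N$ and is lossless.

(ii) Suppose that $M$ is not quasi-analytic, or that $\liminf n/N=0$. There is a one-parameter input family of class $M$ with the following property. If a procedure with budget $n$ is asymptotically valid for every logic, then for some real-valued logic and uniform $\pi$,
$$\limsup_{N\to\infty}S_\pi(\hat\Theta)/S_\pi^*=\infty .$$

Part (i) follows from Theorems 7 and 8. Part (ii) is proved at the end of Section 5.

## 4 LOSSLESS ELIGIBILITY SET: CONSTRUCTION PROCEDURE

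The procedure estimates all the $P^\theta$ from one batch of runs and estimates its own error. It then fits a multinomial model on the finest partition that this error permits.

For smooth $f$ on $\Theta$, put $\|f\|_*^2=2^d\sum_{a\in\{0,1\}^d}\int_\Theta(\partial^af)^2$. Applying $\sup|f|\le\int|f|+\int|f'|$ in each coordinate gives
$$\sup_\Theta|f|\le\sum_{a\in\{0,1\}^d}\int_\Theta|\partial^af|\le\|f\|_*.\tag{4}$$
The first inequality, rescaled and combined with (1), shows that
$$\int\sup_{\theta\in K}|\partial^aq_\theta|\,d\nu<\infty\quad\text{for every closed box }K\subset O\text{ and every }a.\tag{5}$$

Choose a positive reference density $q^*$ such that the weights $w_\theta=q_\theta/q^*$ satisfy $\|w_\cdot(x)\|_*\le W$ for all $x$ and some known $W$. By (5), $q^*(x)\propto\|q_\cdot(x)\|_*$ is one such choice. Necessarily $W\ge1$. Let $\Gamma$ be a Borel map that sends a uniform variable on $[0,1]$ to a draw from $q^*$.

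Put $\ell=\lfloor n/2\rfloor$. For $j\le\ell$, draw $U_j$ and $U'_j$ uniformly on $[(j-1)/\ell,j/\ell]$, all independently, and run the logic on the $2\ell$ corresponding inputs. With $Y_j=h(\Gamma(U_j))$, define
$$\tilde P^\theta=\frac1\ell\sum_{j=1}^\ell w_\theta(\Gamma(U_j))\,\delta_{Y_j}.$$
To estimate the error, consider the array
$$Z(u)=\Big(2^{-k}\,w_\cdot(\Gamma(u))\,I\big(h(\Gamma(u))\in A\big)\Big)_{k\ge1,\ A\in\Pi_k}.$$
It lies in the separable Hilbert space obtained by summing $\|\cdot\|_*^2$ over coordinates, and $\|Z\|^2\le W^2/3$. Set
$$\hat v=\frac12\sum_{j=1}^\ell\|Z(U_j)-Z(U_j')\|^2,\qquad \hat s^2=\frac{2N(\hat v+W^2\sqrt\ell)}{\ell^2}.$$

Call a cell *occupied* if it contains some $Y_j$. Form $\hat\Pi_k$ by merging each unoccupied cell of $\Pi_k$ into an occupied cell of $\Pi_k$ with which it has the deepest possible common ancestor. Put $\lambda_k=\min\{\tilde P^\theta(A):\theta\in\Theta,\ A\in\hat\Pi_k\}$.

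**Algorithm 1** Constructing a lossless eligibility set.

**Require:** The data, the budget $n$, the level $\alpha$ and the measure $\pi$.

**Ensure:** An eligibility set $\hat\Theta$.

1. Compute $\tilde P^\theta$, $\hat s$ and $\hat\alpha=\alpha-\ell^{-1/2}-3\sqrt{\hat s}$. If $\hat\alpha\le0$, return $\Theta$.
2. Let $\hat k$ be the largest $k\ge1$ with $4^{k+1}|\Pi_k|\,\hat s\le\lambda_k$, or $0$ if there is none. Put $\hat\Pi=\hat\Pi_{\hat k}$.
3. Normalize $(\tilde P^\theta(A))_{A\in\hat\Pi}$ to a probability vector $\hat p^\theta$. Call $\mathrm{Mult}(N,\hat p^\theta)$, $\theta\in\Theta$, the *fitted model*.
4. Return the set of $\theta$ that pass both of the following.
   - *Screen:* $\sqrt N\rho(P_N,\tilde P^\theta)\le\hat r$, where $\hat r=2+\sqrt{\log(1/\hat s)}$.
   - *Test:* the randomized Neyman–Pearson test of level $\hat\alpha$, for $\mathrm{Mult}(N,\hat p^\theta)$ against $\int\mathrm{Mult}(N,\hat p^{\theta'})\,\pi(d\theta')$, accepts the counts of the data on $\hat\Pi$.

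## 5 THEORETICAL STATISTICAL GUARANTEES

Throughout, the inputs are of class $M$ and the logic is arbitrary. Constants may depend on the model, the partitions and $\alpha$, but not on $N$ or $\pi$.

### 5.1 Sufficiency of a Finite Histogram

Let $\mu$ be the law of $h(\xi)$ when $\xi$ has density $q^*$.

**Lemma 2** Each $P^\theta$ has a positive $\mu$-density $p_\theta$, and $\theta\mapsto\sqrt{p_\theta}$ is $C^\infty$ from $O$ to $L^2(\mu)$.

*Proof.* Using a regular conditional distribution, take $p_\theta(y)=\mathbb E_{q^*}[w_\theta(\xi)\mid h(\xi)=y]$, which is positive. By (5), we may differentiate under this integral to all orders for $\mu$-almost every $y$. Hence
$$\partial^ap_\theta(y)/p_\theta(y)=\mathbb E_\theta[\partial^aq_\theta/q_\theta\mid h(\xi)=y].$$
By Jensen's inequality and (1), each moment of this ratio under $P^\theta$ is bounded in $\theta$. Every derivative of $\sqrt{p_\theta}$ is $\sqrt{p_\theta}$ times a polynomial in such ratios, so its $L^2(\mu)$ norm is bounded in $\theta$. Taylor's formula with integral remainder and Minkowski's inequality give differentiability of every order in $L^2(\mu)$. □

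In particular, each cell is either null for all $\theta$ or has probability bounded away from zero on $\Theta$. We omit null cells whenever we condition on a cell or divide by its probability.

We use the following form of Theorem 5.9 of Bierstone and Milman (2004), obtained by covering a compact preimage with finitely many charts.

*Resolution theorem.* Let $M$ be quasi-analytic. Let $f\not\equiv0$ be smooth on a connected open set $\Omega\subset\mathbb R^b$ with $|\partial^af|\le C^{|a|+1}|a|!M_{|a|}$ for all $a$, and let $K\subset\Omega$ be compact. There are finitely many smooth maps $\Psi:(-2,2)^b\to\Omega$ such that the sets $\Psi([-1,1]^b)$ cover $K$, and each $f\circ\Psi$ is a monomial times a nowhere vanishing smooth function.

**Lemma 3** Suppose $M$ is quasi-analytic. There are $C_0\ge1$, $k_0$ and $\varepsilon_k\to0$ such that, for all $\theta,\theta'\in\Theta$,
$$H(P^\theta,P^{\theta'})\le C_0\,\rho(P^\theta,P^{\theta'})\le2C_0\,\rho_{k_0}(P^\theta,P^{\theta'}),\tag{6}$$
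$$\sum_{A\in\Pi_k}P^\theta(A)\,H\big(P^\theta(\cdot|A),P^{\theta'}(\cdot|A)\big)^2\le\varepsilon_k^2\,H(P^\theta,P^{\theta'})^2.\tag{7}$$

*Proof.* Let $f(\theta,\theta')=\rho(P^\theta,P^{\theta'})^2$. We may assume $f\not\equiv0$. By (1), $\sum_{A\in\Pi_k}|\partial^aP^\theta(A)|\le B^{|a|+1}|a|!M_{|a|}$ for every $k$. Leibniz's rule and $M_iM_j\le M_{i+j}$ then show that $f$ satisfies the hypothesis of the resolution theorem on $O\times O$. Take $K=\Theta\times\Theta$ and fix a chart $\Psi(z)=(\theta(z),\theta'(z))$. Since $f\ge0$, we have $f\circ\Psi=z^{2\beta}\omega(z)^2$ for a multi-index $\beta$ and a smooth $\omega>0$.

Define the smooth $L^2(\mu)$-valued maps
$$F(z)=\sqrt{p_{\theta(z)}}-\sqrt{p_{\theta'(z)}},\qquad F^+(z)=\sqrt{p_{\theta(z)}}+\sqrt{p_{\theta'(z)}}.$$
Their product $p_{\theta(z)}-p_{\theta'(z)}$ is smooth in $L^1(\mu)$. For $A\in\Pi_k$ we have $|\int_AFF^+d\mu|\le2^k|z^\beta|\omega(z)$. Therefore
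$$\int_A\partial_i^j(FF^+)\,d\mu=0\quad\text{on }\{z_i=0\},\ \text{for }j<\beta_i.$$
The cells determine signed measures, so $\partial_i^j(FF^+)=0$ there. Since $F^+>0$ almost everywhere, Leibniz's rule and induction on $j$ give $\partial_i^jF=0$ on $\{z_i=0\}$ for $j<\beta_i$.

Taylor's formula now factors $z_1^{\beta_1}$ out of $F$, with a smooth quotient. By continuity, the quotient keeps the same vanishing on the other coordinate hyperplanes. Repeating this in each coordinate gives
$$F(z)=z^\beta F_0(z),\qquad F_0\text{ continuous in }L^2(\mu).$$
Where $z^\beta\ne0$, the signed measure $F_0F^+d\mu$ is at $\rho$-distance $\omega(z)$ from zero. By continuity this holds for every $z$, so $F_0$ never vanishes.

Consequently, for distinct laws, $H/\rho=\|F_0\|_2/\omega$ is bounded on $[-1,1]^{2d}$, and $F/\|F\|_2=\pm F_0/\|F_0\|_2$ stays in a compact set. There are finitely many charts. This proves the first inequality in (6), and shows that all the unit vectors
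$$\big(\sqrt{p_\theta}-\sqrt{p_{\theta'}}\big)/H(P^\theta,P^{\theta'}),\qquad \theta,\theta'\in\Theta,\ P^\theta\ne P^{\theta'},$$
lie in one compact set $\mathcal K\subset L^2(\mu)$. The second inequality in (6) follows from $\rho^2-\rho_k^2\le4^{1-k}H^2\le4^{1-k}C_0^2\rho^2$.

For (7), let $T_{k,\theta'}$ be the orthogonal projection onto the span of $\{\sqrt{p_{\theta'}}\,1_A:A\in\Pi_k\}$. Nonnegative unit vectors $x,y$ satisfy $\|x-y\|^2\le2\,\mathrm{dist}(x,\mathbb Ry)^2$. Applying this in each cell bounds the left side of (7) by
$$2\|(I-T_{k,\theta'})\sqrt{p_\theta}\|_2^2=2\|(I-T_{k,\theta'})(\sqrt{p_\theta}-\sqrt{p_{\theta'}})\|_2^2.$$
The functions $(x,\theta')\mapsto\|(I-T_{k,\theta'})x\|_2$ are continuous on $\mathcal K\times\Theta$. They decrease to zero, by martingale convergence for $x/\sqrt{p_{\theta'}}$ in $L^2(P^{\theta'})$. Dini's theorem makes the convergence uniform. □

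Let $P^\theta|_{\Pi_k}$ be the vector of cell probabilities, and define
$$\delta_{k,N}=\inf_{\mathsf K}\ \sup_{\theta\in\Theta}\ \mathrm{TV}\big(\mathsf K\,\mathrm{Mult}(N,P^\theta|_{\Pi_k}),\ (P^\theta)^{\otimes N}\big).$$
Here $\mathsf K$ ranges over Markov kernels that turn cell counts into a full sample without knowing $\theta$.

**Theorem 4** If $M$ is quasi-analytic, then $\lim_{k\to\infty}\sup_{N\ge1}\delta_{k,N}=0$.

*Proof.* Fix $k\ge k_0$. Let $\hat\theta$ minimize $\rho_{k_0}(P_N,P^{\hat\theta})$ over $\Theta$. It is a function of the counts $(N_A)_{A\in\Pi_k}$. By (6) and the triangle inequality, $H(P^\theta,P^{\hat\theta})\le4C_0\rho(P_N,P^\theta)$.

Given the counts, arrange the cell labels in uniformly random order, and replace each label $A$ by an independent draw from $P^{\hat\theta}(\cdot|A)$. The label sequence has exactly the right law. Conditioning on it and using (2) and (7), the total variation error under $\theta$ is at most
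$$\mathbb E_\theta\Big[\Big(\max_A\frac{N_A}{NP^\theta(A)}\Big)^{1/2}\varepsilon_k\sqrt N\,H(P^\theta,P^{\hat\theta})\Big]\le4C_0\varepsilon_k\Big(1+\sum_A\big(NP^\theta(A)\big)^{-1/2}\Big)^{1/2}.$$
The inequality uses Cauchy–Schwarz and (3). Hence $\limsup_N\delta_{k,N}\le4C_0\varepsilon_k$.

Using a constant in place of $\hat\theta$ gives $\delta_{k,N}\le\sqrt{2N}\,\varepsilon_k$ by (2), (7) and Jensen's inequality. Also, $\delta_{k,N}$ is nonincreasing in $k$. Given $\eta>0$, the first bound provides $k_1$ and $N_1$ with $\delta_{k,N}\le\eta$ for all $k\ge k_1$ and $N\ge N_1$. The second handles $N<N_1$ once $k$ is large. □

Since $S_\pi^*$ may tend to zero, we must convert additive errors into relative ones. Put
$$u(\theta,\theta')=\sqrt N\rho(P^\theta,P^{\theta'}),\qquad G(t)=(\pi\otimes\pi)\{u\le t\},\qquad g=G(1).$$

**Lemma 5** Suppose $M$ is quasi-analytic. There are constants $C,D$ and a bounded function $\tau$ with $\tau(t)\to0$ as $t\to\infty$ such that, for all $N$, $\pi$ and $t\ge1$,
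$$G(t)\le Ct^Dg,\qquad \iint_{u>t}e^{-u^2/16}\,d\pi\,d\pi\le\tau(t)g,\qquad N^{-D/2}/C\le g\le CS^*_\pi .$$

*Proof.* By (6), $u$ is within a factor of two of $\sqrt N\rho_{k_0}$, which is a Euclidean distance in some fixed dimension $D$. Tile that space by cubes of diameter $t'/2$, and let $a_i$ be the $\pi$-masses of their preimages. Then $G(t')\ge\sum_ia_i^2$. Each cube is within distance $tt'$ of at most $Ct^D$ cubes, and $2a_ia_j\le a_i^2+a_j^2$. Therefore
$$G(tt')\le Ct^DG(t')\qquad(t\ge1,\ t'>0).\tag{8}$$
This gives the first claim, and summing over the shells $2^it<u\le2^{i+1}t$ gives the second. Since $G(\sqrt N)=1$, it also gives the lower bound on $g$.

Finally, let $c=(1-\alpha)/(2C_0)$. If $u(\theta,\theta')\le c$, the two sample laws are within $(1-\alpha)/2$ in total variation, by (2) and (6). Every valid set then has $\mathbb P_{\theta'}(\theta\in\hat\Theta)\ge(1-\alpha)/2$. Thus $S^*_\pi\ge(1-\alpha)G(c)/2$, and (8) completes the proof. □

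### 5.2 Validity and Losslessness

Define
$$\zeta=\sqrt N\sup_{\theta\in\Theta}\rho(\tilde P^\theta,P^\theta),\qquad v=\sum_{j=1}^\ell\mathbb E\|Z(U_j)-\mathbb EZ(U_j)\|^2,\qquad s^2=\frac{N(v+W^2\sqrt\ell)}{\ell^2}.$$

**Lemma 6** (a) We have $\mathbb E\zeta^2\le s^2$, $\ \mathbb E\hat s^2\le2s^2$, $\ \hat s\ge1/\ell$ and $\mathbb P(\hat s<s)\le\ell^{-1/2}$.

(b) If $\liminf\ell/N>0$, then $s\to0$ and every moment of $\zeta$ is bounded in $N$. Moreover, for each $\eta>0$, $\mathbb P(\hat s>\eta)$ is exponentially small in $N$.

*Proof.* Let $\bar Z=\ell^{-1}\sum_jZ(U_j)$. The coordinates of $\bar Z$ and $\mathbb E\bar Z$ are the functions $2^{-k}\tilde P^\theta(A)$ and $2^{-k}P^\theta(A)$. By (4), $\zeta\le\sqrt N\|\bar Z-\mathbb E\bar Z\|$, and the right side has second moment $Nv/\ell^2\le s^2$.

Next, $\hat v$ has mean $v$ and is a sum of independent terms in $[0,W^2]$, so its variance is at most $W^2v$. Chebyshev's inequality gives
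$$\mathbb P(\hat s<s)=\mathbb P\Big(\hat v-v<-\frac{v+W^2\sqrt\ell}{2}\Big)\le\frac{4W^2v}{(v+W^2\sqrt\ell)^2}\le\ell^{-1/2}.$$
The other claims in (a) follow from the definition of $\hat s$ and $W\ge1$.

For (b), $v/\ell$ is the squared $L^2[0,1]$ distance from $Z$ to the functions that are constant on each stratum. It tends to zero because continuous functions are dense, so $s\to0$. Changing one $U_j$ moves $\bar Z$ by at most $2W/\ell$. The bounded differences inequality then gives $\mathbb P(\zeta>s+t)\le\exp(-\ell t^2/(2NW^2))$, which bounds the moments. The last claim is Hoeffding's inequality applied to $\hat s^2-2s^2=2N(\hat v-v)/\ell^2$. □

The error of the fitted model satisfies
$$\Delta:=\sqrt N\sup_{\theta\in\Theta}H(\hat p^\theta,P^\theta|_{\hat\Pi})\le\zeta/\sqrt{\hat s}.\tag{9}$$
This is trivial if $\hat k=0$. Otherwise, write $k=\hat k$. Normalizing a vector at most doubles its distance to a given unit vector, and merging cells does not increase $\ell^1$ distance. Hence
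$$H(\hat p^\theta,P^\theta|_{\hat\Pi})^2\le\frac4{\lambda_k}\Big(\sum_{A\in\Pi_k}|\tilde P^\theta(A)-P^\theta(A)|\Big)^2\le\frac{4^{k+1}|\Pi_k|}{\lambda_k}\,\rho(\tilde P^\theta,P^\theta)^2,$$
and Step 2 of the algorithm gives (9). By (2), the true and fitted laws of the counts differ by at most $\Delta$ in total variation.

**Theorem 7** For every weight sequence $M$, every $N\ge1$ and every $n\ge2$, Algorithm 1 is valid.

*Proof.* Let $\theta$ be the true value. Condition on the runs, and suppose $\hat\alpha>0$, so that $\hat s<1$. By (9), the test rejects $\theta$ with probability at most $\hat\alpha+\zeta/\sqrt{\hat s}$. If $\zeta\le1$, the screen rejects $\theta$ with probability at most $\hat s\le\sqrt{\hat s}$, by (3). Also $I(\zeta>1)\le\zeta/\sqrt{\hat s}$. The conditional probability of exclusion is therefore at most
$$\alpha-\ell^{-1/2}-2\sqrt{\hat s}+2\zeta/\sqrt{\hat s}.$$

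Put $\alpha'=\alpha-\ell^{-1/2}-2\sqrt s$, and suppose first that $\alpha'\ge0$. On $\{\hat s\ge s\}$, the conditional probability of exclusion is at most $\alpha'+2\zeta/\sqrt s$, whatever the sign of $\hat\alpha$. By Lemma 6(a), the total probability is at most $\ell^{-1/2}+\alpha'+2\sqrt s=\alpha$.

If $\alpha'<0$, exclusion requires $\hat\alpha>0$, which forces both $\hat s<s$ and $\ell^{-1/2}<\alpha$. Its probability is again at most $\alpha$. □

**Theorem 8** If $M$ is quasi-analytic and $\liminf n/N>0$, then Algorithm 1 is lossless.

*Proof.* By Lemma 5, it suffices to show $S_\pi(\hat\Theta)\le S^*_\pi+o(g)$ uniformly in $\pi$. Define the event
$$\mathcal G=\{s\le\hat s\le\sqrt s,\ \ \zeta\le s^{3/4}\}.$$
Lemma 6 and Markov's inequality give
$$\mathbb P(\hat s<s)\le\ell^{-1/2},\qquad \mathbb P(\mathcal G^c,\ \hat s\ge s)\le2s+\sqrt s.\tag{10}$$
Uniformly on $\mathcal G$, we have $\Delta\le s^{1/4}\to0$ and $\hat\alpha\to\alpha$.

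*Step 1: the selected partition is fine.* Fix $k\ge1$. Almost surely no null cell is occupied. On $\mathcal G$, $\tilde P^\theta(A)\to P^\theta(A)$ uniformly in $\theta$ and $A\in\Pi_k$. For large $N$, every non-null cell of $\Pi_k$ is therefore occupied, $\lambda_k$ is bounded below, and $\hat k\ge k$. By the merging rule, each cell of $\hat\Pi$ then lies in a single cell of $\Pi_k$, up to a null set.

Counts on $\hat\Pi$ can thus be aggregated to relative frequencies $\bar P_N$ on $\Pi_k$. Under the fitted model at $\theta'$, these are multinomial frequencies whose mean is within Hellinger distance $\Delta/\sqrt N$ of $P^{\theta'}|_{\Pi_k}$.

*Step 2: the fitted model can imitate an optimal set.* Given the runs, let $\hat S$ be the size, computed in the fitted model, of the set accepted by the Neyman–Pearson tests alone. We claim that $\hat S\le S^*_\pi+o(g)$ uniformly on $\mathcal G$.

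Fix $\eta\in(0,\alpha/4)$ and put $R=2+\sqrt{\log(1/\eta)}$. By Theorem 4, choose $k\ge k_0$ with $\sup_N\delta_{k,N}<\eta$, and let $\mathsf K$ be a kernel with error below $\eta$. Take $N$ so large that Step 1 applies and that $\Delta\le\eta$ and $\hat\alpha\ge\alpha-\eta$ on $\mathcal G$. Under the fitted model at any $\theta'$, applying $\mathsf K$ to the aggregated counts gives a sample $X'$ whose law is within $2\eta$ of $(P^{\theta'})^{\otimes N}$.

Let $\Theta^*$ be a valid set of size at most $S^*_\pi+\eta g$. Consider the test that accepts $\theta$ when both of the following hold:

- $\sqrt N\rho_k(\bar P_N,P^\theta)\le R$;
- $\theta\in\Theta^*(X')$, or an independent coin with success probability $4\eta/\alpha$ succeeds.

By (2), the mean of $\bar P_N$ under the fitted model at $\theta'$ is within $\rho_k$-distance $1/\sqrt N$ of $P^{\theta'}$. By (3), the level of this test in the fitted model is therefore at most
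$$\eta+(1-4\eta/\alpha)(\alpha+2\eta)\le\alpha-\eta\le\hat\alpha .$$
At $\theta'$, it accepts $\theta$ with probability at most $\mathbb P_{\theta'}(\theta\in\Theta^*)+2\eta+4\eta/\alpha$. If $u=u(\theta,\theta')>4R+8$, then by (6) the first condition forces $\bar P_N$ to deviate from its mean by at least
$$(u/2-1-R)/\sqrt N\ge(1+u/4)/\sqrt N.$$
This has probability at most $e^{-u^2/16}$.

For each $\theta$, the Neyman–Pearson test has no larger acceptance probability under the $\pi$-mixture. Integrating over $\theta$ and using Lemma 5,
$$\hat S\le S^*_\pi+\Big[\eta+C(2\eta+4\eta/\alpha)(4R+8)^D+\tau(4R+8)\Big]g .$$
The bracket tends to zero with $\eta$, which proves the claim.

*Step 3: back to the true model.* Condition on the runs, suppose $\hat\alpha>0$, and put $T=\hat r+\zeta+1$. If $u(\theta,\theta')>2T$, then $\theta$ passes the screen only if $\sqrt N\rho(P_N,P^{\theta'})\ge1+u/2$. Under $\theta'$ this has probability at most $e^{-u^2/4}$. For the other pairs, the true and fitted acceptance probabilities of the test differ by at most $\Delta$. The conditional size $S$ of $\hat\Theta$ thus satisfies
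$$S\le\hat S+\Delta\,G(2T)+\tau(2T)g\qquad\text{and}\qquad S\le G(2T)+\tau(2T)g\le C'T^Dg.\tag{11}$$
On $\mathcal G$, we have $T\to\infty$ and $\Delta T^D\le s^{1/4}(4+\sqrt{\log(1/s)})^D\to0$. The first bound and Step 2 give $S\le S^*_\pi+o(g)$ there.

*Step 4: the exceptional events.* We have $T=3+\zeta+\sqrt{\log(1/\hat s)}$. By Lemma 6(b), (10) and Cauchy–Schwarz, $\mathbb E[(3+\zeta)^D;\mathcal G^c]\to0$. Since $\hat s\ge1/\ell$, (10) also gives
$$\mathbb E\big[\log^{D/2}(1/\hat s);\ \mathcal G^c,\ \hat\alpha>0\big]\le\ell^{-1/2}\log^{D/2}\ell+(2s+\sqrt s)\log^{D/2}(1/s)\to0 .$$
By the second bound in (11), the event $\mathcal G^c\cap\{\hat\alpha>0\}$ contributes $o(g)$ to the size. Finally, $\mathbb P(\hat\alpha\le0)$ is exponentially small by Lemma 6(b), while $g\ge N^{-D/2}/C$. This event also contributes $o(g)$. □

The conclusion extends beyond volume. Recall that the Le Cam distance between two experiments is the smallest total variation error, uniform in $\theta$, with which each can be obtained from the other by a Markov kernel.

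**Corollary 9** Under the assumptions of Theorem 8, the Le Cam distance between the fitted model and $\{(P^\theta)^{\otimes N}:\theta\in\Theta\}$ tends to zero in probability.

*Proof.* We have $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, counting reproduces the fitted model within $\Delta\to0$. For each $\eta>0$ and large $N$, the kernel in Step 2 reproduces the true model within $2\eta$. □

The next result covers the access model of Bai and Lam (2020), in which the inputs are neither known nor controlled.

**Corollary 10** Suppose the inputs are of a quasi-analytic class, but one can only draw from $P^\theta$ at chosen $\theta\in\Theta$. For each $\epsilon\in(0,1)$, there is a procedure using $O(N^{1+\epsilon})$ draws that is valid for all sufficiently large $N$ and is lossless.

*Proof.* Take an integer $r>2d/\epsilon$. Divide $\Theta$ into $\lceil N^{1/r}\rceil^d$ equal cubes, each with a regular grid of $r^d$ nodes. Make $\ell=\lceil N^{1+\epsilon/2}\rceil$ draws at every node. On each cube, let $\tilde P^\theta$ be the tensor Lagrange interpolant of the empirical distributions. Call a cell occupied if it contains any draw.

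By (1), the derivatives of $\theta\mapsto P^\theta$ are bounded in the norm defining $\rho$, so the interpolation bias is $O(1/N)$. The interpolation weights are bounded. By (3) and a union bound over the nodes, every $L^p$ norm of $\zeta$ is then $O(N^{-\epsilon/4}\sqrt{\log N})$.

Run Algorithm 1 with $\hat s=s=N^{-\epsilon/5}$. All conclusions of Lemma 6 hold for large $N$. The derivation of (9) and the proofs of Theorems 7 and 8 apply unchanged. □

Taking $h$ to be the identity shows that Corollary 10 also allows parameters inside the system logic, provided the output densities themselves are of a quasi-analytic class.

### 5.3 Necessity of Both Conditions

*Proof of Theorem 1(ii).* Let $d=1$, $O=(-1/2,3/2)$ and $\pi$ be uniform. The *view* of a procedure consists of the data, its own randomness and the values of $h$ that it requests. In each case we construct a random logic, sample sizes $N_j\to\infty$ and sets $E_j\subset\Theta^2$ of area $|E_j|>0$ with two properties:

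- (A) For every realization of the logic, $S^*_\pi=o(|E_j|)$ at $N=N_j$.
- (B) At $N=N_j$, the laws of the view under $\theta$ and $\theta'$, averaged over the logic, are $o(1)$ apart in total variation, uniformly over $(\theta,\theta')\in E_j$.

These properties suffice. Let $\gamma_j(h)\in[-1,1]$ be the average over $E_j$ of $\mathbb P_\theta(\theta\in\hat\Theta)-\mathbb P_{\theta'}(\theta\in\hat\Theta)$ at $N=N_j$. By (B), $\mathbb E\gamma_j(h)\to0$. By Fatou's lemma, some realization has $\liminf_j\gamma_j(h)\le0$. Asymptotic validity for this $h$ gives $\limsup_jS_\pi(\hat\Theta)/|E_j|\ge1-\alpha$, and (A) yields the conclusion. Below we write $n_j=n(N_j)$.

*Case 1: $\liminf n/N=0$.* Let $\xi=(V,J,U)$ have independent coordinates, where $V$ is Bernoulli with mean $(1+\theta)/3$, $\mathbb P(J=j)=2^{-j-1}$ for $j\ge0$, and $U$ is uniform on $(0,1]$. This family belongs to every class.

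Choose increasing $N_j$ with $(n_j+1)/N_j\le4^{-j}j^{-4}$, and put $L_j=N_j^4$. Independently for each $j\ge1$, draw $z_j$ uniformly on $[1/4,3/4]$, and then draw independent Bernoulli$(z_j)$ bits $b_{j,1},\dots,b_{j,L_j}$, with average $\bar b_j$. Set $h=V$ if $J=0$, and $h=b_{J,\lceil L_JU\rceil}$ otherwise. The output is Bernoulli with mean
$$(1+\theta)/6+\sum_{j\ge1}2^{-j-1}\bar b_j .$$
A Chebyshev interval shows that $S^*_\pi=O(N^{-1/2})$. Hence (A) holds with $E_j=\{|\theta-\theta'|\le j/\sqrt{N_j}\}$.

For (B), condition on all blocks of bits other than the $j$th. Replacing $\bar b_j$ by $z_j$ in the law of the data changes the law of the view by at most $N_j\mathbb E|\bar b_j-z_j|\le1/N_j$. After this replacement, the view is a fixed function of the data, the procedure's randomness and $n_j$ Bernoulli$(z_j)$ variables, all independent given $z_j$.

Put $t=2^j(\theta'-\theta)/3$. The pairs $(\theta',z_j)$ and $(\theta,z_j+t)$ give the same law of the data. Shifting $z_j$ by $t$ changes its uniform law by at most $2|t|$. On the overlap, it changes the law of the Bernoulli variables by at most $2|t|\sqrt{n_j}$, by (2). The total distance is at most $2/N_j+2|t|(1+\sqrt{n_j})=O(1/j)$.

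*Case 2: $M$ is not quasi-analytic.* For $j\ge1$, let $I_j=(2^{-j},2^{1-j})$. There is a smooth $\varphi_j$, positive on $I_j$ and zero elsewhere, with
$$|\varphi_j^{(i)}|\le2^i\,i!\,M_i/10\quad\text{for all }i\ge0 .$$
To construct it, put $a_0=\delta$ and $a_i=\min\{\delta,M_{i-1}/(iM_i)\}$. These numbers are nonincreasing, and their sum $a$ tends to zero with $\delta$. The infinite convolution of the uniform densities on $[0,a_i]$ is smooth and vanishes outside $(0,a)$. Its $i$th derivative is bounded by $2^i/(a_0\cdots a_i)\le C_\delta2^ii!M_i$ (Hörmander 1990, Theorem 1.3.5). It is positive on $(0,a)$ by log-concavity. A small multiple of a finite sum of its translates gives $\varphi_j$.

Let $\xi=(V,J,U)$, where $\mathbb P(J=j)=2^{-j}$ for $j\ge1$ and $U$ is an independent uniform variable on $(0,1]$. Given $J=j$, let $V$ equal $1,2,3$ with probabilities
$$\frac{1+\varphi_j(\theta)}3,\qquad\frac{1+\theta\varphi_j(\theta)}3,\qquad\frac{1-(1+\theta)\varphi_j(\theta)}3 .$$
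This family is of class $M$, and the law of $(V,J)$ determines $\theta$ on $\bigcup_jI_j$. If $(V,J)$ were the output, the set $\{\theta:\sqrt N\rho(P_N,P^\theta)\le\alpha^{-1/2}\}$ would be valid by (3). Its size $\sigma_N$ would tend to zero by dominated convergence.

Choose increasing $N_j$ with $\sigma_{N_j}\le4^{-j}/j$, and put $L_j=jN_j(N_j+n_j)$. Let $\chi_j$ be independent uniformly random bijections from $\{1,2,3\}\times\{1,\dots,L_j\}$ onto disjoint blocks of integers. Set $h=\chi_J(V,\lceil L_JU\rceil)$. Anyone who knows $h$ can recover $(V,J)$ from the output, so (A) holds with $E_j=I_j\times I_j$.

For (B), condition on $\chi_i$ for $i\ne j$. For $\theta\in I_j$, the joint law of the $J$-values and of the observations with $J\ne j$ does not depend on $\theta$. Consider a reference experiment in which each observation with $J=j$, and each new request for a value of $\chi_j$, receives a uniformly random unused integer of block $j$. The law of its view is the same for all $\theta\in I_j$.

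Reveal the values of $\chi_j$ only when needed. This couples the real and reference experiments until two observations share their hidden index $\lceil L_jU\rceil$, or a request uses the hidden index of an observation. In the reference experiment the requests are independent of these indices. The coupling therefore fails with probability at most $N_j(N_j+n_j)/L_j=1/j$, which proves (B). □

## 6 EXAMPLES

Condition (1) concerns only the inputs, so it can be checked without examining the logic.

**Proposition 11** Let $f_\theta$ be the joint density of finitely many independent variables. Suppose each variable follows either an exponential family with natural parameter in the interior of its domain, or a Weibull distribution with positive shape and scale. Suppose these parameters are analytic in $\theta$ near the closure of $O$. Let $\xi$ consist of the first $L$ terms of an i.i.d. sequence from $f_\theta$, where $L$ is a stopping time whose rule does not depend on $\theta$, and $\sup_{\theta\in O}\mathbb P_\theta(L\ge i)\le Ce^{-ci}$ with $c>0$. Then the inputs are of the quasi-analytic class $M_i=\prod_{j=1}^i\log(e+j)$.

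*Proof.* We first show that each factor $f$ of $f_\theta$ satisfies, for every $r\ge1$ and uniformly in $\theta\in O$,
$$\|\partial^af/f\|_{L^r(f)}\le B_r^{|a|}\,a!\,M_{|a|}.\tag{12}$$
For an exponential family with sufficient statistic $t(x)$, Cauchy's estimate on a polydisc of radius $\delta$ gives $|\partial^af/f|\le a!\,\delta^{-|a|}e^{C\delta(1+|t(x)|)}$. This yields (12) for small $\delta$.

A Weibull density is $(\kappa/x)\exp(t-e^t)$ with $t=\kappa\log(x/\sigma)$, and $e^t$ is standard exponential. A complex change in $\theta$ of size $\delta$ changes $t$ by at most $C\delta(1+|t|)$. Taking $\delta$ to be a small multiple of $\eta/(1+t_+)$, Cauchy's estimate gives
$$|\partial^af/f|\le a!\,C_\eta^{|a|+1}(1+t_+)^{|a|}\exp(\eta|t|+2\eta e^t).$$
The exponential factor is in $L^{2r}$ for small $\eta$. For $p\ge1$, the inequality $1+t_+\le\log(2ep)\,(1+e^t/(2p))$ gives $\mathbb E(1+t_+)^p\le2\log^p(2ep)$. Concavity of the logarithm gives $M_i\ge e^{-i}\log^i(e+i)$. Now (12) follows from Cauchy–Schwarz.

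On $\{L=i\}$, $q_\theta$ is a product of $ib$ factors, where $b$ is the number of factors in $f_\theta$. For any $y\in(0,1)$, Leibniz's rule writes $\partial^aq_\theta/q_\theta$ as a sum of at most $y^{-|a|}(1-y)^{-ibd}$ terms. By independence in the unstopped sequence and (12), each term has $L^{2r}$ norm at most $B_{2r}^{|a|}a!M_{|a|}$. Hence
$$\|\partial^aq_\theta/q_\theta\|_{L^r(q_\theta)}\le(B_{2r}/y)^{|a|}\,a!\,M_{|a|}\sum_i\mathbb P_\theta(L=i)^{1/(2r)}(1-y)^{-ibd}.$$
The sum is bounded for small $y$. This proves both parts of (1). □

The queue studied by Bai and Lam (2020) has gamma inter-arrival times, Weibull service times and ten customers. Theorem 1(i) therefore applies to it on every closed box of positive parameter values. It continues to apply if all four shape and scale parameters are unknown, or if the average sojourn time is replaced by any other measurable output. Inputs whose support moves with the parameter, such as uniform variables with unknown endpoints, are not covered.

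## 7 CONCLUSION

For positive quasi-analytic input densities satisfying (1), the absence of an output likelihood asymptotically costs nothing in the size of an eligibility set, however the system logic obscures the parameter. When the inputs can be controlled, any total budget proportional to the data size achieves this while keeping finite-sample coverage. Neither quasi-analyticity nor the order of the budget can be relaxed over the corresponding classes.

The convergence holds for each fixed logic, and our proof gives no rate. We have also not bounded the cost of generating the reference inputs or of computing the tests in the fitted model. Rates and efficient implementations for structured logics, such as queueing networks, remain open.
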